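# Uncomputable Exponents of the 2×2 Matrix Contraction Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the matrix contraction process of Wilkinson and Grant, a product of independent random matrices with positive Lyapunov exponent is restarted whenever its norm $\epsilon$ reaches unity. For a model with $2\times2$ matrices they found that small norms have density $P_\epsilon\sim(\ln 1/\epsilon)^\mu\epsilon^\gamma$, with $\gamma$ given in closed form. We show that no method can determine $\gamma$ for general $2\times2$ matrices.

Let the factors be drawn, with rational probabilities, from finitely many invertible rational matrices, and define $\gamma$ through the cumulative distribution. The possible values of $\gamma+1$ are then exactly the positive limits of computable non-increasing sequences of rationals. Some of these values are uncomputable, and no algorithm estimates $\gamma+1$ from the matrices to within any fixed factor. Our examples are strongly irreducible, but they are not close to the identity. The proof simulates a register machine by cancellations in products of $2\times2$ matrices.

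## 1. Introduction

Consider a product of independent positive numbers, taking finitely many values $a_i$ with probabilities $p_i$. Suppose that the product tends to grow, although some $a_i<1$, and restart it from $\epsilon_0<1$ whenever it reaches unity. Its small values follow a power-law [1], with exponent $\gamma=\alpha-1$, where $\alpha$ is the positive root of $\sum_i p_ia_i^{-\alpha}=1$. This root is easily computed to any accuracy.

Wilkinson and Grant [2] replaced the numbers by $M\times M$ matrices, in order to model dense clusters of trajectories on strange attractors. Write

$$
\mathbf A_n=\mathbf a_n\cdots\mathbf a_1,\qquad \epsilon_n=\frac{\epsilon_0}{\sqrt M}\sqrt{\mathrm{tr}(\mathbf A_n^{\rm T}\mathbf A_n)},\qquad 0<\epsilon_0<1, \tag{1}
$$

and restart the product at the first time $\tau$ for which $\epsilon_\tau\ge1$. For an isotropic diffusive model with $M=2$, they argued that

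$$
P_\epsilon\sim(\ln 1/\epsilon)^\mu\,\epsilon^\gamma , \tag{2}
$$

where $\mu$ is $0$ or $-3/2$, and $\gamma$ is an explicit continuous function of the compressibility. They ended by asking about more general classes of matrix. We show here that the determination of $\gamma$ cannot be extended to all $2\times2$ matrices.

By an *ensemble* we mean a finite list of invertible real matrices with positive probabilities. It is *rational* if all the entries and probabilities are rational. We write $\langle X\rangle$ for an expectation, $\|\cdot\|$ for the operator norm, and $\lambda=\lim n^{-1}\langle\ln\|\mathbf A_n\|\rangle$ for the Lyapunov exponent. When $\lambda>0$, the long-run fraction of time for which $\epsilon\le r$ is

$$
F(r)=\frac1{\langle\tau\rangle}\sum_{n\ge0}\mathrm{Prob}(\tau>n,\ \epsilon_n\le r). \tag{3}
$$

A finite ensemble gives no density, so we define the exponent by

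$$
\alpha=\gamma+1=\lim_{r\to0}\frac{\ln F(r)}{\ln r}. \tag{4}
$$

A number is *upper semicomputable* if it is the limit of a computable non-increasing sequence of rationals. Such a number need not be computable. An example is $2-\sum4^{-\nu}$, summed over the indices $\nu\ge1$ of halting Turing machines.

**Theorem.**

**(a)** *If an ensemble has $\lambda>0$, and $F(r)>0$ for all $r>0$, then the limit (4) exists and is positive and finite. If the ensemble is rational, the limit is upper semicomputable.*

**(b)** *There is an absolute constant $N$ with the following property. For each rational $\eta\in(0,1)$ there is a family $\mathcal E(t)$ of ensembles of $N$ equally likely $2\times2$ matrices. Of these, $N-1$ are fixed and rational, and the last is $\mathbf m_0+t\,\mathbf m_1$ with $\mathbf m_0,\mathbf m_1$ rational.*

*For every upper semicomputable $\alpha\in[\eta,1/\eta]$ there are arbitrarily small rational $t>0$ such that $\mathcal E(t)$ has $\lambda>0$ and has exponent $\alpha$ for every $\epsilon_0$. Such a $t$ can be computed from a program for a non-increasing rational sequence in $[\eta,1/\eta]$ which converges to $\alpha$.*

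The ensembles $\mathcal E(t)$ satisfy the usual non-degeneracy conditions. They are strongly irreducible (no non-empty finite set of lines is invariant) and proximal (some product has a simple dominant eigenvalue).

**Corollary.**

1. *For each $M\ge2$, the finite exponents $\alpha$ of rational $M\times M$ ensembles with $\lambda>0$ are exactly the positive upper semicomputable numbers.*
2. *Fix a rational $\eta\in(0,1)$. Given a rational $2\times2$ ensemble with $\lambda>0$, and the promise that $\alpha$ equals either $\eta$ or $1/\eta$, no algorithm can decide which.*
3. *There is a rational $2\times2$ ensemble with $\lambda>0$ such that, for every rational $\epsilon_0$ and every computable integer sequence $\phi(n)=o(n)$, we have $F(2^{-n})<2^{-\alpha n-\phi(n)}$ for infinitely many $n$. In particular, the integrated form of (2) fails for every $\mu$.*

Part (b) also shows that $\gamma$ can vary over an arbitrarily wide range under arbitrarily small changes of one matrix.

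The closest earlier impossibility result is that of Tsitsiklis and Blondel [3], who showed that the Lyapunov exponent and the minimal growth rate of matrix products cannot be approximated. They used singular matrices of higher dimension, relying on Paterson's encoding of pairs of words in $3\times3$ matrices [4]. That encoding has no $2\times2$ analogue [5]. For invertible matrices, cancellation between expansion and contraction is known to make the minimal growth rate discontinuous [6], and to cause phase transitions in negative moments [7, 8]. The growth rates of positive moments, by contrast, are computable [9].

The form of our characterisation, and the idea of letting a machine control a frequency, come from the work of Hochman and Meyerovitch on entropies of subshifts [10]. We use Minsky's one-register machines [11]. A precedent for the cancellations in section 3 is the fact that $\sum_kB^{-2^k}$, whose digit gaps double, has a continued fraction with bounded partial quotients [12].

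## 2. The exponent of a general ensemble

### 2.1 Negative moments

For $s\ge0$ the sequence $\langle\|\mathbf A_n\|^{-s}\rangle$ is supermultiplicative, so we can define

$$
\Lambda(s)=\lim_n\langle\|\mathbf A_n\|^{-s}\rangle^{1/n}=\sup_n\langle\|\mathbf A_n\|^{-s}\rangle^{1/n}. \tag{5}
$$

This function is finite and log-convex, with $\Lambda(0)=1$. We first show that

$$
\lambda>0\quad\Longleftrightarrow\quad\Lambda(s)<1\ \text{ for some }s>0. \tag{6}
$$

Jensen's inequality gives $\ln\Lambda(s)\ge-s\lambda$, which proves one direction.

For the other we use two results of Furstenberg and Kifer [13]. In a common block triangular form, $\lambda$ is the largest Lyapunov exponent of the diagonal blocks. For an irreducible ensemble, $n^{-1}\ln|\mathbf A_n\boldsymbol x|\to\lambda$ almost surely, for every $\boldsymbol x\ne0$. The norm of a product is at least a constant times that of any diagonal block, so we may assume irreducibility.

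Suppose $\lambda>0$. By compactness we can assign to each unit vector a time $n(\boldsymbol x)\le n_1$ such that $\langle\ln|\mathbf A_{n(\boldsymbol x)}\boldsymbol x|\rangle$ exceeds a fixed positive constant. These logarithms are bounded, so for small $s>0$ we have $\langle|\mathbf A_{n(\boldsymbol x)}\boldsymbol x|^{-s}\rangle\le\rho<1$. The quantities $u_n=\sup_{|\boldsymbol x|=1}\langle|\mathbf A_n\boldsymbol x|^{-s}\rangle$ then satisfy $u_n\le\rho\max_{1\le i\le n_1}u_{n-i}$ for $n\ge n_1$. They decay exponentially, which proves (6).

### 2.2 The effect of resetting

Assume the hypotheses of part (a). Some product has norm less than unity, so $\Lambda(s)>1$ for large $s$. By convexity there is a unique $\alpha>0$ with

$$
\Lambda(\alpha)=1, \tag{7}
$$

and $\Lambda<1$ on $(0,\alpha)$, while $\Lambda>1$ on $(\alpha,\infty)$. We show that this root is the limit (4).

For $0<s<\alpha$, Markov's inequality gives $\mathrm{Prob}(\epsilon_n\le r)\le Cr^s\Lambda(s)^n$. Thus $\tau$ has an exponential tail, (3) follows from the renewal-reward theorem, and $F(r)=O(r^s)$.

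For $s>\alpha$, choose $m$ with $\langle\|\mathbf A_m\|^{-s}\rangle>1$, and put $X=\ln\|\mathbf A_m\|$. The convex function $u\mapsto\langle e^{-uX}\rangle$ crosses unity, with positive slope, at some $u\in(0,s)$. Apply Cramér's change of measure, with density $e^{-uX}$, to the random walk with steps distributed as $X$. The tilted walk has negative drift, and with positive probability it never becomes positive. Since the steps are bounded, the original walk passes below $-x$ before becoming positive with probability at least $ce^{-ux}$.

By hypothesis, the process can reach a state so small that $m$ further factors cannot cause a reset. Start the walk there. Multiplication by a block of factors multiplies $\epsilon$ by at most the operator norm of that block. Hence $F(r)\ge c'r^u\ge c'r^s$ for small $r$, and (4) follows.

Finally, $s>\alpha$ holds exactly when $\langle\|\mathbf A_n\|^{-s}\rangle>1$ for some $n$. For a rational ensemble, the positive rationals $s$ with this property can be enumerated. This proves part (a).

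## 3. Computing by cancellation

### 3.1 Principle of the construction

We build long products from the middle outwards, adding factors on both sides so that the product stays bounded. Its small entries will store an integer.

A vector $(v_1,v_2)$ has *slope* $z=v_1/v_2$, and $\mathbf h\cdot z$ denotes the Möbius action of a matrix on slopes. Let $B$ be a large integer, and put

$$
\mathbf U(x)=\begin{pmatrix}1&x\\0&1\end{pmatrix},\quad
\mathbf L(x)=\begin{pmatrix}1&0\\x&1\end{pmatrix},\quad
\mathbf V(T)=\begin{pmatrix}0&1\\1&1/T\end{pmatrix},\quad
\mathbf D=\begin{pmatrix}1/B&0\\0&1\end{pmatrix}.
$$

Also put $\boldsymbol\Delta=\mathrm{diag}(1,-4)$. Then $\mathbf V(T)\cdot0=T$, and direct multiplication gives

$$
\mathbf D^{-1}\mathbf U(x)\mathbf D=\mathbf U(Bx),\qquad \mathbf D^{-1}\mathbf L(x)\mathbf D=\mathbf L(x/B), \tag{8}
$$

$$
\mathbf V(T)^{-1}\mathbf L(x)\mathbf V(T)=\mathbf U(x),\qquad \boldsymbol\Delta^{-1}\mathbf U(x)\boldsymbol\Delta=\mathbf U(-4x), \tag{9}
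$$

$$
\mathbf U(-T)\mathbf L(x)\mathbf U(T)=\mathbf L(-1/T)\,\mathbf U(-T^2x)\,\mathbf L(1/T). \tag{10}
$$

The positive integer $n$ is stored as

$$
\mathbf G(n)=\mathbf L(B^{-n})\mathbf U(1). \tag{11}
$$

A step, with *left factor* $\mathbf h$ and *right factor* $\mathbf k$, changes the current matrix by

$$
\mathbf g\ \longmapsto\ \mathbf D^{-1}\mathbf h^{-1}\,\mathbf g\,\mathbf k\,\mathbf D. \tag{12}
$$

Every matrix $\mathbf g$ that arises will be a product of at most three matrices $\mathbf U$ and $\mathbf L$. The argument of each $\mathbf L$ will be within $2/B$ of zero, and that of each $\mathbf U$ within $2/B$ of $0$, $1$ or $2$. The sum $b$ of these integers is the *offset*. We shall always have

$$
\mathbf g=\mathbf U(b)+O(1/B),\qquad\det\mathbf g=1,\qquad b\in\{0,1,2,3\}, \tag{13}
$$

with an absolute constant in the error term.

### 3.2 The moves

Let $T_0=4$ and $T_{i+1}=T_i^2/2$, so that the $T_i$ are distinct powers of two. We use the following moves. In each row the entry $\mathbf h^{-1}\mathbf g\mathbf k$ follows from (9) and (10); row $\mathsf C_a$ uses (10) with $T=-1$.

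| Move | Offset | $\mathbf g$ | $\mathbf h$ | $\mathbf k$ | $\mathbf h^{-1}\mathbf g\mathbf k$ |
|---|---|---|---|---|---|
| $\mathsf I$ | 0 | $\mathbf g$ | $\mathbf I$ | $\mathbf I$ | $\mathbf g$ |
| $\mathsf A_a$ | 1 | $\mathbf L(x)\mathbf U(1)$ | $\mathbf V(12)$ | $\mathbf U(-1)\mathbf V(12)\mathbf L(a)$ | $\mathbf U(x)\mathbf L(a)$ |
| $\mathsf B$ | 1 | $\mathbf L(x)\mathbf U(1)$ | $\mathbf V(20)\mathbf L(-1)$ | $\mathbf U(-1)\mathbf V(20)$ | $\mathbf L(1)\mathbf U(x)$ |
| $\mathsf C_a$ | 1 | $\mathbf L(x)\mathbf U(1)\mathbf L(-y)$ | $\mathbf I$ | $\mathbf U(-1)\mathbf L(1+a)$ | $\mathbf L(x+1)\mathbf U(y)\mathbf L(a)$ |
| $\mathsf D$ | 1 | $\mathbf L(x)\mathbf U(1+y)$ | $\mathbf I$ | $\mathbf U(-1)$ | $\mathbf L(x)\mathbf U(y)$ |
| $\mathsf E_{i,b}$ | $b\in\{0,2\}$ | $\mathbf U(y)\mathbf L(-x/T_{i+1})\mathbf U(b)$ | $\mathbf U(T_i)$ | $\mathbf U(T_i-b)\mathbf L(-1/T_i)$ | $\mathbf U(y)\mathbf L(-1/T_i)\mathbf U(2x)$ |
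| $\mathsf F$ | 3 | $\mathbf U(1)\mathbf L(-x/4)\mathbf U(2)$ | $\mathbf U(1)\mathbf V(23)\boldsymbol\Delta\mathbf L(-1)$ | $\mathbf U(-2)\mathbf V(23)\boldsymbol\Delta$ | $\mathbf L(1)\mathbf U(x)$ |

We say that a left factor and a right factor *fit* at offset $b$ if

$$
\mathbf h\cdot0=b+\mathbf k\cdot0 . \tag{14}
$$

The factors in each row fit at the stated offset. The distinct left factors have $\mathbf h\cdot0=0,12,20,T_i,24$, and these are distinct multiples of four. Reducing (14) modulo four gives the following rule.

*A right factor fits only at the offset stated in its row, and then only with the left factor of that row.*

### 3.3 Arithmetic on the stored integer

A *program* is a finite flow chart acting on one positive integer $n$. An instruction multiplies $n$ by a prime $p$, or divides it by $p$ (used only when $p\mid n$), or tests whether $p\mid n$. The chart may also offer a free choice of the next instruction. The exponents of the primes serve as counters, so such programs can evaluate every partial computable function [11].

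We replace the instructions by the following lists of moves.

- Test: $\mathsf B$.
- Multiplication: $\mathsf A_{-1}$, then $p-1$ copies of $\mathsf C_{-1}$, then $\mathsf C_0$, $\mathsf B$, and $p-1$ copies of $\mathsf D$.
- Division: $\mathsf A_a$ with $a=-1/T_{p-1}$, then $\mathsf E_{p-2,0}$, then $\mathsf E_{i,2}$ for $i=p-3,\dots,0$ (none if $p=2$), then $\mathsf F$.

This gives a finite directed graph, whose vertices we call *states*. Each listed move is an edge, leading to a state which has a loop labelled $\mathsf I$. In a test, the loop is replaced by a cycle of $p$ edges labelled $\mathsf I$, which counts the steps of the instruction modulo $p$.

The last state of an instruction has an edge for the first move of each permitted successor. In a test, each state of the cycle has these edges, with the successor determined by the count. The initial state $q_0$ has only the first move of the program. An edge $e$ carries the right factor $\mathbf k_e$ of its move.

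A *run* starts at $q_0$ with $\mathbf g=\mathbf G(n)$. It is a finite, possibly empty, sequence of steps (12). Each step uses an edge out of the current state, together with a left factor which fits it.

We now list all runs. A *segment* is a listed move together with the moves $\mathsf I$ that follow it. A segment of length $m$ conjugates the last column of the table by $\mathbf D^m$. By the rule above, a segment cannot continue once the offset is non-zero. It can be followed by another segment at offset zero only through a move $\mathsf E_{i,0}$.

Suppose that an instruction begins with $\mathbf g=\mathbf G(n)$, and write $\xi=B^{-n}$.

*Test.* The move $\mathsf B$ gives $\mathbf L(1)\mathbf U(\xi)$. By (8), the offset first becomes non-zero after $n$ steps, when $\mathbf g=\mathbf G(n)$ again. The state then records $n$ modulo $p$.

*Multiplication.* Every segment is forced to have length $n$. The first ends at $\mathbf U(1)\mathbf L(-\xi)$. The segment of the $i$th move of type $\mathsf C_a$ ends at

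$$
\mathbf L(\xi+\dots+\xi^i)\,\mathbf U(1)\,\mathbf L(a\xi).
$$

For $i=p$ we have $a=0$, so $\mathsf B$ applies. The remaining $p$ segments end at

$$
\mathbf L(\xi^i)\,\mathbf U(1+\xi+\dots+\xi^{p-i}),\qquad i=1,\dots,p.
$$

The last of these matrices is $\mathbf G(pn)$.

*Division.* The first segment may be ended after any number $m<n$ of steps. We regard $m$ as a guess for $n/p$. With $\delta=B^{-m}$, this segment ends at $\mathbf U(\xi/\delta)\mathbf L(-\delta/T_{p-1})$. The following segments are forced to have length $m$. Provided $im\le n$, the $i$th ends at

$$
\mathbf U(\xi/\delta^i)\,\mathbf L(-\delta/T_{p-i})\,\mathbf U(2),\qquad i=2,\dots,p.
$$

Throughout these segments, the leftmost factor after $j$ steps of the instruction is $\mathbf U(B^{j-n})$. There are three cases.

- If $pm<n$, the offset after $pm$ steps is $2$. Only $\mathsf I$ and $\mathsf F$ are available, and neither fits.
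- If $pm>n$, or no guess is made, the offset after $n$ steps is odd. The only move that could fit is $\mathsf F$, at offset $3$. This requires the $p$th segment to be complete, which it is not.
- If $pm=n$, the move $\mathsf F$ fits, and its segment ends after $m$ steps at $\mathbf G(n/p)$.

These formulae, together with (8) for the intermediate steps, also verify (13).

We conclude that the runs follow exactly the executions of the program, apart from wrong guesses. The numbers of steps in a test, a multiplication and a division are respectively

$$
n,\qquad(2p+1)n,\qquad(1+1/p)\,n. \tag{15}
$$

A run with a wrong or omitted guess cannot continue beyond step $n$ of that division.

## 4. The norm of an arbitrary product

### 4.1 Description of the ensemble

Fix a program, and declare some of its instructions, with all their edges, to be *marked*. Only finitely many left and right factors occur. Choose an integer $Z_0$ larger than $10+|\mathbf h\cdot0|+|\mathbf k\cdot0|$ for all of them. Give the states distinct positions $z_q\in Z_0\mathbb Z$, with $z_{q_0}=0$, and put $Z=Z_0+\max|z_q|$.

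Let

$$
\mathbf S=\begin{pmatrix}50&-12\\100&-25\end{pmatrix},\qquad \mathbf S\cdot z=\frac12+\frac1{200(z-\frac14)},\qquad J=\left[\tfrac12-\tfrac1{20},\ \tfrac12+\tfrac1{20}\right].
$$

Thus $\mathbf S\cdot z\in J$ exactly when $|z-\frac14|\ge\frac1{10}$, including $z=\infty$.

The ensemble $\mathcal E(t)$ consists of a scalar matrix $\kappa\mathbf I$, with $0<\kappa<1$, and the following *letters*:

$$
\begin{aligned}
\mathbf l_{\mathbf h}&=R^{-2}\,\mathbf S\mathbf D^{-1}\mathbf h^{-1}\mathbf S^{-1}&&\text{for each left factor }\mathbf h,\\
\mathbf r_e&=R^{2-f_e}\,\mathbf U(z_q)\,\mathbf k_e\mathbf D\,\mathbf U(-z_{q'})&&\text{for each edge }e:q\to q',\\
\mathbf m&=K\,\mathbf S\,\mathbf L(t)\mathbf U(1).
\end{aligned} \tag{16}
$$

Here $f_e=1$ for marked edges and $f_e=0$ otherwise, and $R,K$ are positive integers. We take $t=B^{-n}$, where $n$ is the input. The total number $N$ of matrices depends only on the program.

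Consider a run of $j$ steps, $f$ of them marked, which ends in state $q$ with matrix $\mathbf g$. By (12),

$$
\mathbf l_{\mathbf h_j}\cdots\mathbf l_{\mathbf h_1}\,\mathbf m\,\mathbf r_{e_1}\cdots\mathbf r_{e_j}=KR^{-f}\,\mathbf S\,\mathbf g\,\mathbf U(-z_q). \tag{17}
$$

We call such a word a *core*. By (13), a core multiplies the length of every vector by a factor between $cKR^{-f}$ and $CKR^{-f}$. In this section $c\le1$, $C$ and the constants in $O(1/B)$ depend only on the program.

### 4.2 Excluding other cancellations

We need two estimates for single letters. First, if $\boldsymbol v$ has slope $|z|\le Z$, then $\mathbf D\mathbf U(-z_{q'})\boldsymbol v=v_2\,(O(1/B),1)$. For an edge $e$ leaving $q$, it follows that

$$
\mathbf r_e\cdot z=z_q+\mathbf k_e\cdot0+O(1/B),\qquad|\mathbf r_e\boldsymbol v|\ge cR\,|\boldsymbol v|. \tag{18}
$$

Second, the first component of $\mathbf h^{-1}\boldsymbol u$ vanishes only when $\boldsymbol u$ has slope $\mathbf h\cdot0$. Suppose that $\boldsymbol v$ has slope $\mathbf S\cdot z$, where $|z-\mathbf h\cdot0|\ge\frac1{10}$. By compactness,

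$$
\mathbf l_{\mathbf h}\boldsymbol v\text{ has slope }\mathbf S\cdot z'\text{ with }|z'|\ge cB,\qquad|\mathbf l_{\mathbf h}\boldsymbol v|\ge cBR^{-2}|\boldsymbol v|. \tag{19}
$$

We take $B\ge R^3$ so large that $cB>Z+1$ and all the errors $O(1/B)$ in this section are less than $\frac1{20}$.

Now let $W$ be any word in the letters (16). Around each occurrence of $\mathbf m$, take the longest core. These cores are disjoint, and we call the other letters *loose*. If there are $\ell$ loose letters, and the cores have $f_1,f_2,\dots$ marked steps, we claim that

$$
\|W\|\ge(cR)^{\ell}\prod_i\left(cKR^{-f_i}\right). \tag{20}
$$

The proof is a ping-pong argument. Apply the cores and loose letters, from right to left, to a vector of slope $\frac12=\mathbf S\cdot\infty$. We show by induction that the slope is as follows.

1. After a loose $\mathbf r_e$, it is within $O(1/B)$ of the integer in (18).
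2. Initially, and after a loose $\mathbf l_{\mathbf h}$, it is $\mathbf S\cdot z'$ with $|z'|\ge cB$.
3. After a core, it is $\mathbf S\cdot z'$ with $z'$ within $\frac1{10}$ of $\frac12\mathbb Z$. Moreover, if the next letter is $\mathbf l_{\mathbf h}$, then $|z'-\mathbf h\cdot0|\ge\frac1{10}$.

In cases 2 and 3 the slope lies in $J$. In all three cases its modulus is at most $Z$, so (18) applies to a loose $\mathbf r_e$ and gives case 1.

For a loose $\mathbf l_{\mathbf h}$, the hypothesis of (19) is immediate in cases 2 and 3. In case 1 the slope is outside $J$, so its preimage under $\mathbf S$ is within $\frac1{10}$ of $\frac14$. The hypothesis holds again, because $\mathbf h\cdot0$ is an integer. This gives case 2.

It remains to consider a core, ending in state $q$ with offset $b$. By (13) and (17), it sends the slope $z$ to $\mathbf S\cdot z'$, where

$$
z'=z+b-z_q+O(1/B). \tag{21}
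$$

If $z\in J$, then $z'$ is within $\frac1{10}$ of half an odd integer, and case 3 holds. Otherwise the preceding letter was a loose $\mathbf r_e$, with $e$ leaving some state $q''$. Then $z'$ is within $\frac1{10}$ of the integer

$$
b+\mathbf k_e\cdot0+z_{q''}-z_q .
$$

Suppose that the next letter is $\mathbf l_{\mathbf h}$ and that this integer equals $\mathbf h\cdot0$. The choice of $Z_0$ forces $q''=q$, and then (14) holds. The core could therefore be extended, contrary to its maximality. This completes the induction.

Multiplying the bounds from (17), (18) and (19) gives (20).

## 5. A program with a prescribed rate of contraction

### 5.1 Description of the program

By (17), the contraction produced by a core is set by its number of marked steps. We now control the fraction of steps which are marked.

Let $\varphi_\nu$ be a standard enumeration of the partial computable functions. We use one fixed program, with input $n=11^\nu$. Its counters $i,\ell,d$ are the exponents of $2,3,7$. The prime $5$ is reserved for the following subroutine, which we call the *shuttle*:

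> While $3\mid n$, divide by $3$ and multiply by $5$. Then, while $5\mid n$, divide by $5$ and multiply by $3$.

The shuttle leaves $n$ unchanged. All other working storage uses further primes. The program has four stages.

1. Increase $d$ a freely chosen positive number of times.
2. Compute and store $\varphi_\nu(d)$, retaining $d$.
3. Increase $\ell$ a freely chosen positive number of times. Call the resulting register $n_*$.
4. For $\beta=0$ and then $\beta=1$, let $i$ run from $0$ to $d-1$. Whenever the coefficient of $2^i$ in the binary expansion of $\varphi_\nu(d)$ equals $\beta$, perform the shuttle. Then stop.

Scratch counters are cleared after stage 2 and before each shuttle. The shuttle for index $i$ therefore starts with register $2^in_*$. The flow chart contains one copy of the shuttle for each $\beta$, and only the copy for $\beta=1$ is marked. This program fixes the constant $N\ge4$.

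### 5.2 Counting the marked steps

Suppose that $0<\theta<1$, that $\varphi_\nu(d)$ is defined for all $d\ge1$, and that

$$
0\le\frac{\varphi_\nu(d)}{2^d-1}\le\theta,\qquad\lim_{d\to\infty}\frac{\varphi_\nu(d)}{2^d-1}=\theta. \tag{22}
$$

The durations (15) are proportional to the register. The shuttle for index $i$ thus takes $2^iH$ steps, with $H$ independent of $i$. Summing geometric series gives

$$
n_*(5/3)^\ell\le H\le C_0\,n_*(5/3)^\ell,
$$

where $C_0$ is absolute. The total time in shuttles is $(2^d-1)H$, of which $\varphi_\nu(d)H$ is marked. Since $n_*\ge3^\ell7^d$, this total is at most $C_0n_*^2$.

For fixed $d$ and $\nu$, the time outside the shuttles is $O(3^\ell)$, whereas $H\ge5^\ell$. Letting first $\ell$ and then $d$ grow, we obtain runs with

$$
j\to\infty,\qquad f/j\to\theta. \tag{23}
$$

In the other direction, every run satisfies

$$
j-f/\theta\ \ge\ \sqrt{j/(1+C_0)}. \tag{24}
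$$

This is clear if $f=0$. A run with a wrong or omitted guess has the same $j$ and $f$ as an initial part of a correct run, so we need only consider correct runs with $f>0$.

The unmarked shuttles come first. By (22), $f/\theta$ is therefore at most the time spent so far in shuttles. The last multiplication of stage 3 takes at least $n_*$ steps. Hence $u=j-f/\theta$ satisfies $u\ge n_*\ge1$, and $j\le u+C_0n_*^2\le(1+C_0)u^2$. This is (24).

A run of length $j$ is determined by four times, any of which may be absent. These are the times at which it leaves stage 1, leaves stage 3, begins an incorrect division, and makes the guess in that division. There are therefore at most $(j+1)^4$ such runs. With (24), this gives

$$
\sum_{\rm runs}4^{-(j-f/\theta)}\le C_1, \tag{25}
$$

where $C_1\ge1$ is an absolute constant, independent of $\nu$ and $\theta$.

## 6. Evaluating the exponent

### 6.1 Choice of parameters

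Given $\eta$, choose a rational $\kappa\in(0,1)$ and integers $R,K$ such that

$$
\kappa^{-1/\eta}<2,\qquad(cR)^{\eta/2}\ge N^2,\qquad(cK)^{\eta/2}\ge4C_1 .
$$

Then choose $B$ as in section 4.2. This fixes the family $\mathcal E(t)$.

The letter $\mathbf l_{\mathbf I}$ has eigenvalues of distinct moduli, so the ensemble is proximal. A finite invariant set of slopes must consist of its fixed slopes, $\mathbf S\cdot0$ and $\mathbf S\cdot\infty$. Both lie in $J$, and by (18) every $\mathbf r_e$ maps them out of $J$. The ensemble is therefore strongly irreducible.

Let $\alpha_d$ be a computable non-increasing sequence of rationals in $[\eta,1/\eta]$, with limit $\alpha$. Put

$$
\Theta(s)=\frac{2\ln(N-\kappa^{-s})}{s\ln R},\qquad\theta=\Theta(\alpha)\in(0,1). \tag{26}
$$

On $[\eta,1/\eta]$ the function $\Theta$ is continuous, decreasing and computable. We can therefore compute non-negative rationals $\theta_d\le\Theta(\alpha_d)\le\theta$ which converge to $\theta$.

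The function $d\mapsto\lfloor(2^d-1)\theta_d\rfloor$ satisfies (22). An index $\nu$ for it can be computed from the program for $\alpha_d$, and can be made arbitrarily large by padding. We take $t=B^{-11^\nu}$.

### 6.2 The generating function

For $s\ge\eta/2$, consider the sum over all words in the letters (16),

$$
Y(s,w)=\sum_Ww^{|W|}\,\|W\|^{-s},
$$

where $|W|$ is the number of letters. Put $w_s=R^{-s\theta/2}$.

If $w>w_s$, the sum diverges. Indeed, a core contributes at least $(CK)^{-s}w^{2j+1}R^{sf}$, and this is unbounded along the runs (23).

Suppose instead that $w=w_s\le1/(N-2)$. Each word determines its sequence of cores and loose letters, so (20) gives $Y\le\sum_{i\ge0}(Y_1+Y_2)^i$. The contribution of a loose letter is

$$
Y_1=(N-2)\,w\,(cR)^{-s}\le N^{-2}.
$$

By (25), and because $w\le\frac12$, the contribution of a core is

$$
Y_2=w\,(cK)^{-s}\sum_{\rm runs}w^{2j}R^{sf}=w\,(cK)^{-s}\sum_{\rm runs}w^{2(j-f/\theta)}\le\tfrac14 .
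$$

Thus $Y(s,w_s)$ is finite.

By (26), $1/w_\alpha=N-\kappa^{-\alpha}>N-2$. For all $s$ close to $\alpha$, the radius of convergence of $Y(s,\cdot)$ is therefore exactly $w_s$.

We now restore the scalar matrix, which can be inserted any number of times in each of the $|W|+1$ gaps of a word. For $N\zeta>\kappa^{-s}$ this gives

$$
\sum_{n\ge0}\zeta^{-n}\langle\|\mathbf A_n\|^{-s}\rangle=N\zeta\,w\,Y(s,w),\qquad w=\frac1{N\zeta-\kappa^{-s}} .
$$

Comparing radii of convergence, we find that for $s$ close to $\alpha$,

$$
\Lambda(s)=\frac{R^{s\theta/2}+\kappa^{-s}}{N}. \tag{27}
$$

This function is strictly increasing, and by (26) it equals unity at $s=\alpha$. Hence $\lambda>0$, by (6). Repeated use of $\kappa\mathbf I$ shows that $F(r)>0$ for every $r>0$ and every $\epsilon_0$. By section 2.2 the exponent is $\alpha$. This proves part (b).

### 6.3 Consequences

For $M=2$, the first statement of the corollary combines parts (a) and (b). For $M>2$, append to every factor a block $\delta\mathbf I$, where $\delta>0$ is rational and smaller than all singular values of the factors. The operator norms of all products are unchanged, and hence so are $\lambda$ and $\alpha$.

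For the second statement, take a Turing machine. Put $\alpha_d=\eta$ if it halts within $d$ steps, and $\alpha_d=1/\eta$ otherwise. Part (b) computes an ensemble whose exponent is $\eta$ if the machine halts, and $1/\eta$ if it does not.

For the third statement, take $\alpha$ to be uncomputable. When $\epsilon_0$ is rational, the probabilities in (3) with $r=2^{-n}$, and those in $\langle\tau\rangle=\sum_k\mathrm{Prob}(\tau>k)$, are computable rationals. Both series are dominated by a fixed geometric series, so $F(2^{-n})$ is computable, uniformly in $n$.

Suppose that $F(2^{-n})\ge2^{-\alpha n-\phi(n)}$ for all large $n$. Then the computable numbers

$$
\frac{-\log_2F(2^{-n})-\phi(n)}{n}
$$

are eventually at most $\alpha$, and they converge to $\alpha$. Together with the approximations from above, this would compute $\alpha$, a contradiction. The integrated form of (2) would imply such a lower bound with $\phi(n)=\lceil\sqrt n\,\rceil$, so it fails.

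### 6.4 A remark on zero products

Sections 3 and 4 also bear on the mortality problem for $2\times2$ matrices, discussed in [14], which asks whether some product of given matrices vanishes. We record the consequence without claiming priority for it.

Take a program which computes $\varphi_\nu(1)$. On halting, let it make the moves $\mathsf A_0$ and $\mathsf D$, reaching a final state $q_1$ with $\mathbf g=\mathbf I$. The corresponding core sends the slope $\frac12$ to $z_*=\mathbf S\cdot(\frac12-z_{q_1})$.

Conversely, suppose that a word sends $\frac12$ to $z_*$. Case 1 of section 4.2 is excluded because $z_*\in J$, and case 2 because $|\frac12-z_{q_1}|<cB$. In case 3, equation (21) forces the last core to end in state $q_1$, so the program halts.

Now adjoin a rank-one matrix whose image has slope $\frac12$ and whose kernel has slope $z_*$. Some product vanishes exactly when $\varphi_\nu(1)$ is defined. Mortality is therefore undecidable for rational $2\times2$ matrices.

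## 7. Conclusions

For rational ensembles, equation (7) gives upper bounds which converge to the exponent of the matrix contraction process. We have shown that nothing more can be computed in general, since every positive number that can be approximated from above occurs as $\gamma+1$. This happens already for $2\times2$ matrices, the size considered in [2], whereas the scalar exponent is always computable.

Our examples use many matrices, far from the identity, and rely on exact algebraic relations between them. They do not conflict with the formulae of [2] for the diffusive model. We have not determined whether the same behaviour occurs for a pair of $2\times2$ matrices, or for factors close to the identity with mean-zero increments.
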